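# Efficiency Limits for Bias Reduction by Regression on Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias of the local linear estimator can be reduced by computing it at several bandwidths, fitting a polynomial of degree $r$ in the squared bandwidth, and keeping the intercept. This is meant as a substitute for local polynomial fitting of degree $2r+1$. We ask whether it can be more efficient than the best such fit, which uses the Epanechnikov weight. Efficiency is measured by optimized asymptotic mean squared error, at an interior point near which the design density is constant. We optimize over all nonnegative, symmetric, rapidly decreasing kernels, all bandwidth series with fixed ratios, and all positive least squares weights. The answer is no for $r\le2$ and yes for every $r\ge3$. For unimodal kernels it is no for $r\le3$ and yes for every $r\ge4$. The best relative efficiency is always below $1.09$, and it converges to $\sqrt{\pi e/8}=1.033\ldots$ as $r\to\infty$. With $d$ predictors and spherical kernels, the thresholds are unchanged and the limit is $(\pi e/8)^{d/2}$. With one predictor, we also find optimizing sequences of bandwidth series for the Gaussian and Epanechnikov kernels, for every $r$.

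**Key words and phrases:** Bandwidth series; Generalized jackknife; Higher-order kernel; Mellin transform.

## 1. Introduction

Smoothing bias is a central obstacle to inference about a regression function. The local linear estimator with bandwidth $h$ has bias of order $h^2$. A local polynomial of degree $2r+1$ lowers this to $h^{2r+2}$, but it has more parameters to estimate from each window. There is therefore a long-standing interest in obtaining the smaller bias from low-order fits alone.

One way is to combine estimates at different bandwidths. This idea goes back to the generalized jackknife of Schucany and Sommers (1977), whose performance with particular kernels was examined by Härdle (1986), Wand and Schucany (1990) and Jones and Foster (1993). Least squares regression on the bandwidth was used to estimate the bias by Ruppert (1997), and to remove it by Lin and Li (2008) and Wu, Liu and Zhou (2013). Cheng, Huang, Liu and Peng (2018) regressed local linear estimates on $h^2$ and applied the result to variance estimation and confidence bands. Their estimator outperformed the local cubic in simulations, and they left the choice of the bandwidth series open. Chang and Braun (2026) have since adapted the method to derivatives.

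Two kinds of results bear on its efficiency. First, Granovsky and Müller (1989) proved that the polynomial kernels of Gasser, Müller and Mammitzsch (1985) are optimal among kernels with the minimal number of sign changes. Correspondingly, the Epanechnikov weight is optimal for local polynomials of every degree (Fan et al., 1997). Second, without the restriction on sign changes the leading bias constant can be made arbitrarily small (Mynbaev et al., 2014), and bias correction with a second kernel can improve on the classical optimum (Calonico, Cattaneo and Farrell, 2018). Regression on bandwidths falls between these cases. Its equivalent kernel may change sign any number of times, but its bias constant cannot vanish. To our knowledge, its best possible efficiency has not been determined at any order.

In this paper we ask whether regression on bandwidths can beat the local polynomial that it replaces. We work at an interior point with locally constant design density. For the estimator of Cheng et al. (2018), and for its quadratic version, we show that no nonnegative kernel and no bandwidth series can do so. From the cubic version on, some choices beat every local polynomial of the corresponding degree. The attainable efficiency has the exact limit $\sqrt{\pi e/8}$.

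The proof of this limit uses a Mellin transform and harmonic measure on a strip for one inequality, and a saddle point construction for the other. This plan is the one used in Chapter 1 of OpenAI (2026) to find the exponential rate of the Cohn–Elkies sphere packing bound. The extremal problem here is different, and no result of that work is needed.

Section 2 defines the estimator and states the main results. Section 3 treats the choice of bandwidth series and multivariate predictors. Section 4 gives numerical efficiencies, and Section 5 concludes. Conditions and proofs are in the Supplementary Materials at the end.

## 2. Efficiency of Bias Reduction

Let $(X_l,Y_l)$, $l=1,\dots,n$, be a random sample from the model
$$Y=m(X)+\sigma(X)\varepsilon,$$
where $\varepsilon$ is independent of $X$ with mean zero and variance one. Throughout, a *kernel* is a symmetric probability density $K$ such that $(1+|t|)^NK(t)$ is bounded for every $N$. It is *unimodal* if it is nonincreasing in $|t|$. Equivalent kernels, in contrast, may change sign. Write $K_c(t)=K(t/c)/c$, and let $\widehat m_h(x_0)$ be the local linear estimator with kernel $K$ and bandwidth $h$.

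Fix $r\ge1$ and put $k=2r+2$. A *bandwidth series* $\mathcal S$ consists of $B\ge r+1$ distinct numbers $C_i>0$ and weights $w_i>0$. With $h_i=C_ih$, let $\widetilde m(x_0)$ be the fitted intercept $\alpha$ in the least squares problem
$$\min_{\alpha,\beta}\sum_{i=1}^Bw_i\{\widehat m_{h_i}(x_0)-\alpha-\beta_1h_i^2-\dots-\beta_rh_i^{2r}\}^2 .$$
For $r=1$, the choices $w_i=1$ and $w_i=C_i$ give the estimators $\widetilde m_B$ and $\widetilde m_{WB}$ of Cheng et al. (2018).

By the normal equations, $\widetilde m(x_0)=\sum_ig_i\widehat m_{h_i}(x_0)$. Here $(g_i)$ is the unique vector satisfying
$$g_i=w_i\Pi(C_i^2),\qquad \sum_ig_i=1,\qquad\sum_ig_iC_i^{2j}=0\quad(j=1,\dots,r)\tag{2.1}$$
for some polynomial $\Pi$ of degree at most $r$. The equivalent kernel is $L=\sum_ig_iK_{C_i}$. Write $R(L)=\int L^2$, $\mu_j(L)=\int|t|^jL(t)\,dt$ and $\mathbb X=(X_1,\dots,X_n)$. The following expansion is standard.

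**Proposition 1.** *Assume conditions (a) and (b) of Section S1; in particular, the design density $f$ is constant near $x_0$. If $h\to0$ and $nh\to\infty$, then*
$$\mathrm E\{\widetilde m(x_0)\mid\mathbb X\}-m(x_0)=\frac{m^{(k)}(x_0)}{k!}\mu_k(L)h^k+o_p\{h^k+(nh)^{-1/2}\},$$
$$\mathrm{Var}\{\widetilde m(x_0)\mid\mathbb X\}=\frac{\sigma^2(x_0)R(L)}{nhf(x_0)}\{1+o_p(1)\}.$$

When $m^{(k)}(x_0)\ne0$, the asymptotic mean squared error at the best $h$ is proportional to $\{T(L)/n\}^{2k/(2k+1)}$, where
$$T(L)=R(L)\,|\mu_k(L)|^{1/k}.$$
The same formula holds for a local polynomial of degree $2r+1$, with its own equivalent kernel. Let $L^*$ be that equivalent kernel for the Epanechnikov weight. By Fan et al. (1997), no other nonnegative symmetric weight gives a smaller value of $T$. Define
$$\mathrm{eff}(K,\mathcal S)=T(L^*)/T(L).$$
This is the limiting ratio of the sample sizes that the two methods need for equal accuracy. Let $\mathcal E_r$ be its supremum over all kernels and bandwidth series, and let $\mathcal E_r^{u}$ be the supremum when $K$ is unimodal.

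**Theorem 1.** *We have $\mathcal E_r=1$ for $r=1,2$, and $\mathcal E_r>1$ for all $r\ge3$. Moreover, $\mathcal E_r^u=1$ for $r=1,2,3$, and $\mathcal E_r^u>1$ for all $r\ge4$. In each case where the supremum exceeds one, a compactly supported kernel of the relevant class and $r+1$ bandwidths suffice for an efficiency above one.*

**Theorem 2.** *We have $\mathcal E_r<1.09$ for every $r$, and*
$$\lim_{r\to\infty}\mathcal E_r=\lim_{r\to\infty}\mathcal E^u_r=\sqrt{\frac{\pi e}{8}} .$$

**Remark 1.** The gains do not come from a cancellation that affects only the leading bias term. For every kernel, every series and every $m$ with bounded continuous $k$th derivative,
$$\Big|\int L(t)m(x_0+ht)\,dt-m(x_0)\Big|\le\frac{\|m^{(k)}\|_\infty}{k!}|\mu_k(L)|h^k,\tag{2.2}$$
with equality for $m(x)=(x-x_0)^k$. Thus $\mu_k(L)$ measures the worst-case bias of $L$.

**Remark 2.** In the cases where the supremum is one, the proof gives more. If $L$ is rescaled so that $\mu_k(L)=\mu_k(L^*)$, then
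$$R(L)\ge R(L^*)+R(L-L^*).$$
So a nearly efficient procedure must have nearly the same equivalent kernel as the Epanechnikov local polynomial.

**Remark 3.** When $f$ is not locally constant, the bias has further terms involving derivatives of $f$. Their effect depends on $m$ and $f$ jointly, and our comparison does not cover them.

## 3. Extensions and Applications

### 3.1 Choice of the Bandwidth Series

Now fix the kernel. A sequence of series *coalesces* if $\max_iC_i/\min_iC_i\to1$. Lemma 2 below shows that the efficiency has the same limit along all such sequences. Call it $\mathrm{eff}_0(K)$. Let $H^*$ be the kernel proportional to $(1-t^2)_+^{r+1}$.

**Theorem 3.** *Let $r\ge1$.*

*(i) If $K$ is a scale mixture of $H^*$, then $\mathrm{eff}(K,\mathcal S)<\mathrm{eff}_0(K)$ for every series $\mathcal S$. This applies to the Gaussian kernel, and to the kernel proportional to $(1-t^2)_+^p$ for any $p\ge r+1$.*

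*(ii) If $K$ is the Epanechnikov kernel, then $\sup_{\mathcal S}\mathrm{eff}(K,\mathcal S)=1$. The supremum is approached by the series constructed in Section S6, whose equivalent kernels converge to $L^*$ in $L^2$.*

Thus it never pays to spread the bandwidths when the kernel is Gaussian. For $r=1$, the same is true of the biweight and triweight kernels. The Epanechnikov kernel behaves differently. For $r=1$, the series in part (ii) discretize the identity
$$L^*=\frac{35}{2}\int_0^1K_c\,c^4\,dc-\frac52K.\tag{3.1}$$
Only the largest bandwidth receives a negative coefficient.

### 3.2 Multivariate Predictors

Let $X\in\mathbb R^d$, take kernels to be spherically symmetric, and put $K_c(t)=c^{-d}K(t/c)$. Proposition 1 holds with two changes: $nh$ becomes $nh^d$, and $m^{(k)}(x_0)/k!$ becomes the average over the unit sphere of the Taylor term of degree $k$. Hence $T(L)=R(L)|\mu_k(L)|^{d/k}$. The benchmark $L^*$ is the equivalent kernel of the local polynomial of degree $2r+1$ with weight $(1-|t|^2)_+$.

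**Theorem 4.** *For every fixed $d\ge1$, Theorem 1 and Theorem 3(i) hold with these definitions, and*
$$\lim_{r\to\infty}\mathcal E_r=\lim_{r\to\infty}\mathcal E_r^u=(\pi e/8)^{d/2}.$$

## 4. Numerical Studies

For $d=r=1$, efficiencies can be computed in closed form, with $T(L^*)=\frac54\,21^{-1/4}$. For the Epanechnikov kernel,
$$\int K_bK_c=\frac{3(5c^2-b^2)}{20c^3}\quad(b\le c),\qquad\mu_4(L)=\frac3{35}\sum_ig_iC_i^4.$$
For the kernels in Table 1, coalescing series have the limit $L=(3K+tK')/2$, familiar from Jones and Foster (1993).

**Table 1:** Efficiency relative to the Epanechnikov local cubic. Finite series use $w_i=1$.

| Kernel | Series | Efficiency |
|---|---|---|
| Epanechnikov | $1,2$ | 0.974 |
| Epanechnikov | $1,2,3$ | 0.910 |
| Epanechnikov | $1,2,\dots,6$ | 0.819 |
| Epanechnikov | $2,3$ | 0.992 |
| Epanechnikov | coalescing | 0.959 |
| Epanechnikov | limit (3.1), optimal | 1 |
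| Biweight | coalescing, optimal | 1 |
| Triweight | coalescing, optimal | 0.994 |
| Gaussian | coalescing, optimal | 0.932 |

The first three series appear in Remark 2 of Cheng et al. (2018). Lengthening the series lowers the variance at a fixed $h$, but the growth of the bias constant outweighs this. Two bandwidths in the ratio $2:3$ already reach $0.992$, so by Theorem 1 no other kernel or series can improve on them by as much as one percent.

## 5. Summary

Under a locally constant design density, regression on bandwidths can at best match local polynomial fitting at bias orders four and six. It can be strictly better from order eight on, or from order ten on with a unimodal kernel. With one predictor the gain is always below nine percent and tends to about $3.3$ percent.

We have not determined $\mathcal E_r$ for finite $r\ge3$, or whether it increases with $r$. Boundary points and series whose ratios change with $n$ are also outside our results. The latter include the pilot-bandwidth estimator $\widehat m_B$ of Cheng et al. (2018).

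## Supplementary Materials

We work in dimension $d$ unless stated otherwise, so Theorem 4 is proved along with Theorems 1–3. Put $a=d/2$ and $W=k+a$. For a bounded, rapidly decreasing radial function $\phi$, define
$$M_\phi(z)=\int|t|^z\phi(t)\,dt,\qquad\Re z>-d.$$
Divided differences are written $[s_0,\dots,s_r]\phi$.

### S1. Conditions and Proof of Proposition 1

(a) The density $f$ is bounded, has bounded support, and is a positive constant near $x_0$.

(b) The functions $m$ and $\sigma^2$ are bounded on the support of $f$. The function $m$ has $k$ continuous derivatives near $x_0$, and $\sigma^2$ is continuous and positive at $x_0$.

Put $t_l=(X_l-x_0)/h$ and $\delta_n=h^k+(nh^d)^{-1/2}$. For any bounded, rapidly decreasing $\phi$, computing the mean and variance gives
$$(nh^d)^{-1}\sum_l\phi(t_l)=f(x_0)\int\phi+O_p(\delta_n).$$
Hence the weight of $Y_l$ in $\widehat m_{h_i}(x_0)$ is $\{nh^df(x_0)\}^{-1}K_{C_i}(t_l)(1+u_i+v_i^Tt_l)$, where $u_i,v_i=O_p(\delta_n)$ do not depend on $l$. The variance formula follows.

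These weights reproduce linear functions. Let $b_j$ be the spherical average of the Taylor term of $m$ of degree $j$. The terms of degrees $2,\dots,k$ contribute
$$\sum_{j=1}^{r+1}b_{2j}\mu_{2j}(K)h_i^{2j}+O_p(h^2\delta_n)$$
to the bias. The Taylor remainder is $|x-x_0|^k$ times a bounded function tending to zero at $x_0$, so it contributes $o_p(h^k)$. Now apply (2.1). ∎

### S2. Two Lemmas

Put $P(z)=\prod_{j=1}^r\{1-z/(2j)\}$, and note that $P(k)=(-1)^r$. For distinct positive nodes $s_0,\dots,s_r$, the interpolation weights at zero are $\ell_i=\prod_{j\ne i}s_j/(s_j-s_i)$. They do not change when the nodes are rescaled.

**Lemma 1.** *The vector $(g_i)$ is a convex combination of the interpolation weights of the $(r+1)$-point subsets of $\{C_i^2\}$. There is a continuously distributed random variable $\Gamma\in[\min C_i,\max C_i]$ with*
$$\sum_ig_iC_i^z=P(z)\,\mathrm E\Gamma^z\qquad(z\in\mathbb C).$$

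*Proof.* The first statement is Jacobi's formula. By Cramer's rule and the Cauchy–Binet identity, the least squares solution is an average of the exact fits on the subsets $I$. The weight of $I$ is proportional to $\prod_{i\in I}w_i$ times the squared Vandermonde determinant of $I$.

For one subset put $u_i=1/s_i$. Then $\ell_i=u_i^r/\prod_{j\ne i}(u_i-u_j)$, and the Hermite–Genocchi formula gives
$$\sum_i\ell_is_i^{z/2}=[u_0,\dots,u_r]\,u^{r-z/2}=P(z)\,\mathrm E\Big(\sum_iD_iu_i\Big)^{-z/2},$$
where $(D_i)$ is uniform on the simplex. Average over the subsets. ∎

*Proof of (2.2).* Let $d=1$ and $Z\sim K$. By Lemma 1, the bias is an average of errors at $x_0$ of polynomial interpolation at the $k$ points $x_0\pm hC_iZ$, $i\in I$. Each error equals $(-1)^rm^{(k)}(\xi)\prod_{i\in I}(hC_iZ)^2/k!$ for some $\xi$. Taking $m(x)=(x-x_0)^k$ shows that the average of the product is $|\mu_k(L)|h^k$. ∎

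We next recall a Rodrigues formula for $L^*$. The beta integral gives
$$M^*(z):=M_{H^*}(z)=\prod_{j=0}^{r+1}\frac{d+2j}{z+d+2j}.$$
Apply the operator $\prod_{j=1}^r\{1+(d+t\cdot\nabla)/(2j)\}$ to $H^*$. By integration by parts, the result has transform $PM^*$. It equals $q(|t|^2)1(|t|\le1)$, where $q(1)=0$ and
$$q(s)=\sum_{j=0}^{r+1}q_js^j,\qquad q_j=H^*(0)(-1)^j\binom{r+1}jP(-d-2j).\tag{S1}$$
This function is the Epanechnikov weight times a polynomial of degree $2r$. Integration against it evaluates every polynomial of degree at most $2r+1$ at zero. These two properties characterize $L^*$, so
$$L^*(t)=q(|t|^2)1(|t|\le1),\qquad M_{L^*}=PM^*.$$

For a kernel $H$ define $F_H=M_H/M^*$ and
$$Q(H)=F_H(k)^{d/k}\int|F_H(-a+i\tau)|^2\omega(\tau)\,d\tau\in(0,\infty],$$
where $\omega$ is the probability density
$$\omega(\tau)=\frac{aW(k+d)}{\pi(a^2+\tau^2)(W^2+\tau^2)}.$$

**Lemma 2.** *(i) If $H$ is a kernel and $M_L=PM_H$, then $T(L)/T(L^*)=Q(H)$. In particular, $\mathrm{eff}(K,\mathcal S)=1/Q(H)$, where $H$ is the density of $\Gamma Z$ and $Z\sim K$ is independent of $\Gamma$.*

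*(ii) Along coalescing series, $\mathrm{eff}(K,\mathcal S)\to1/Q(K)$.*

*Consequently $\mathcal E_r$ is the supremum of $1/Q$ over kernels, and $\mathcal E^u_r$ is its supremum over unimodal kernels. Both are at least $1/Q(H^*)=1$.*

*Proof.* By Plancherel's theorem in $\log|t|$, $R(L)$ is a constant multiple of $\int|M_L(-a+i\tau)|^2d\tau$. On the line $\Re z=-a$ we have $|z-2j|=|z+d+2j|$. So the factors with $1\le j\le r$ cancel in $|PM^*|^2$, leaving a multiple of $\omega$. Also $\mu_k(L)/\mu_k(L^*)=F_H(k)$. Together with Lemma 1, this proves (i).

For (ii), rescale so that $\min C_i=1$; this does not change $T$. Then $\mathrm E\Gamma^z\to1$ and $|\mathrm E\Gamma^{-a+i\tau}|\le1$. Use dominated convergence if $Q(K)<\infty$, and Fatou's lemma otherwise. The last statement follows because the density of $\Gamma Z$ is unimodal whenever $K$ is. ∎

### S3. Proof of Theorem 1

Put $\psi(s)=q(s)1(s>1)$ and $\Psi(L)=\int L(t)\psi(|t|^2)\,dt$. Suppose that $M_L=PM_H$ and $\mu_k(L)=\mu_k(L^*)$; the second condition can always be arranged by rescaling. Then $L$ and $L^*$ have the same moments $\mu_0,\mu_2,\dots,\mu_k$, so $\int L(t)q(|t|^2)\,dt=R(L^*)$. Hence $\int LL^*=R(L^*)-\Psi(L)$, that is,
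$$R(L)-R(L^*)=R(L-L^*)-2\Psi(L).\tag{S2}$$

Since $\int_0^1q(s)s^{j+a-1}ds=0$ for $j=1,\dots,r$, the polynomial $q$ has $r$ roots $\xi_j$ in $(0,1)$. Also $q_0>0$. So for some $c>0$,
$$\chi(s):=(-1)^{r+1}\frac{\psi(s)}s=c\,\frac{(s-1)_+}{s}\prod_{j=1}^r(s-\xi_j).$$
For any nodes, the definition of $\ell_i$ gives
$$\sum_i\ell_i\psi(s_i)=-s_0\cdots s_r\,[s_0,\dots,s_r]\chi.\tag{S3}$$
Now $\Psi(L)=\mathrm E\sum_ig_i\psi(C_i^2|Z|^2)$. By Lemma 1, it is nonpositive if all $r$th divided differences of $\chi$ are nonnegative.

**The cases $r=1,2$.** For $r=1$, the function $\chi(s)=c(s-1)_+(1-\xi_1/s)$ is nondecreasing. For $r=2$, we have $\chi'(1+)>0$ and $\chi''(s)=2c(1-\xi_1\xi_2/s^3)>0$ on $s>1$, so $\chi$ is convex. In both cases $\Psi(L)\le0$, and (S2) gives $\mathcal E_r=\mathcal E_r^u=1$.

**The unimodal case $r=3$.** A unimodal kernel is a scale mixture of the law of $Z_0$, where $Z_0$ is uniform on the unit ball. We may therefore replace $\psi$ by $\bar\psi(s)=\mathrm E\psi(s|Z_0|^2)$, and $\chi$ by $\bar\chi(s)=(-1)^{r+1}\bar\psi(s)/s$. These functions vanish for $s\le1$. For $s>1$,
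$$\bar\psi(s)=as^{-a}\int_1^sq(v)v^{a-1}dv=\sum_j\frac{aq_j}{a+j}s^j-c_0s^{-a},$$
where $c_0=a\int_0^1q(v)v^{a-1}dv$ is positive because $\int L^*=1$.

For $r=3$, the function $\bar\chi$ is continuously differentiable and $\bar\chi''(1+)>0$. On $s>1$,
$$\bar\chi'''(s)=\frac{6aq_4}{a+4}-\frac{6q_0}{s^4}+c_0(a+1)(a+2)(a+3)s^{-a-4}.$$
By (S1) and the inequality $d(d+14)\ge(d+2)(d+4)$,
$$\frac{aq_4}{(a+4)q_0}=\frac{d(d+10)(d+12)(d+14)}{(d+2)(d+4)(d+6)(d+8)}>1.$$
Thus $\bar\chi'''>0$ on $s>1$. So $\bar\chi'$ is convex, and all third divided differences of $\bar\chi$ are nonnegative. This proves $\mathcal E_3^u=1$ and completes the proof of Remark 2.

**The remaining cases.** Near $s=1$, for some $c',c''>0$,
$$\chi(s)=c'(s-1)_++O(|s-1|^2),\qquad\bar\chi(s)=c''(s-1)_+^2+O(|s-1|^3).$$
Take the nodes $s_i=1+(i-r+2)\delta$, $i=0,\dots,r$, with $\delta>0$ small.

- The $r$th forward difference of $\chi$ is $c'(2-r)\delta+O(\delta^2)$, which is negative for $r\ge3$.
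- That of $\bar\chi$ is $c''(4-r)\delta^2+O(\delta^3)$, which is negative for $r\ge5$.
- For $\bar\chi$ and $r=4$, add $\delta$ to every node. The difference becomes $c''(9-16+6)\delta^2+O(\delta^3)<0$.

Use the series $C_i=\sqrt{s_i}$. As kernel, take the uniform density on a sufficiently thin shell around the unit sphere or, in the unimodal case, on the unit ball. By (S3), the equivalent kernel $L_1$ has $\Psi(L_1)>0$. Write $M_{L_1}=PM_{H_1}$ as in Lemma 2. The moment $\mu_k(H_1)$ is close to $1$ or to $d/(k+d)$, respectively, so it exceeds $M^*(k)$.

Shrink the pair $(H_1,L_1)$ to a pair $(H_2,L_2)$ supported in the unit ball with $\mu_k(H_2)<M^*(k)$. Then $\Psi(L_2)=0$. Some mixture $(H_3,L_3)$ of the two pairs has $\mu_k(H_3)=M^*(k)$ and $\Psi(L_3)>0$.

Put $H=(1-\epsilon)H^*+\epsilon H_3$ and $L=(1-\epsilon)L^*+\epsilon L_3$. By (S2), for small $\epsilon>0$,
$$R(L)-R(L^*)=\epsilon^2R(L_3-L^*)-2\epsilon\Psi(L_3)<0.$$
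So $Q(H)<1$. The kernel $H$ has compact support, and it is unimodal in the unimodal case. By Lemma 2(ii), using $H$ with $r+1$ sufficiently close bandwidths gives an efficiency above one. ∎

### S4. Upper Bounds in Theorem 2

Put $\theta=\pi a/W$. The harmonic measure at $0$ of the strip $-a<\Re z<k$ gives masses $k/W$ and $a/W$ to the left and right boundary lines. The conditional densities on these lines are
$$p_0(\tau)=\frac{\sin\theta}{2k\{\cosh(\pi\tau/W)-\cos\theta\}},\qquad p_1(\tau)=\frac{\sin\theta}{2a\{\cosh(\pi\tau/W)+\cos\theta\}}.$$
The characteristic function of $p_1$ is $W\sinh(au)/\{a\sinh(Wu)\}$, so its variance is $k(k+d)/3$.

Let $H$ be any kernel and $F=F_H$. On the closed strip, $M_H$ is bounded and analytic, while $\log|M^*|$ is harmonic with logarithmic growth. Thus $\log|F|$ is at most the Poisson integral of its boundary values. Since $F(0)=1$,
$$0\le\int p_0(\tau)\log|F(-a+i\tau)|^2d\tau+\frac dk\int p_1(\tau)\log|F(k+i\tau)|\,d\tau.$$
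By Jensen's inequality, the first integral is at most
$$\log\int|F(-a+i\tau)|^2\omega(\tau)\,d\tau+I_k,\qquad I_k=\int p_0\log(p_0/\omega).$$
In the second integral, $H\ge0$ gives $|M_H(k+i\tau)|\le M_H(k)$. Hence
$$|F(k+i\tau)|^2\le F(k)^2\prod_{j=0}^{r+1}\Big\{1+\frac{\tau^2}{(k+d+2j)^2}\Big\}.$$
Combining these inequalities with Lemma 2 yields
$$\log\mathcal E_r\le I_k+dJ_k,\qquad J_k=\frac1{2k}\sum_{j=0}^{r+1}\int p_1(\tau)\log\Big\{1+\frac{\tau^2}{(k+d+2j)^2}\Big\}d\tau.\tag{S4}$$

**The limit of $I_k$.** Put $y=\pi\tau/(2W)$ and $\eta=\theta/2$. Since $\sin\theta/\theta\le\sin^2\eta/\eta^2\le1$,
$$\frac{p_0}{\omega}=\frac{W^2}{k(k+d)}\,\frac{\sin\theta}\theta\,\frac{(\eta^2+y^2)(1+4y^2/\pi^2)}{\sin^2\eta+\sinh^2y}\le\frac{W^2}{k(k+d)}\,\frac{(\eta^2+y^2)(1+4y^2/\pi^2)}{\eta^2+y^2+y^4/3+2y^6/45}.\tag{S5}$$
The last fraction is at most $2$, because $\eta\le\pi/2$. So $p_0/\omega$ is bounded uniformly in $k$, and it tends to one for each $\tau$. Also $\omega(\tau)\le c/(a^2+\tau^2)$ with $c$ independent of $k$. Dominated convergence gives $I_k\to0$.

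**The limit of $J_k$.** Substituting $\tau=Wx$ and using dominated convergence, we get
$$J_k\to J:=\frac14\int_{-\infty}^\infty\int_1^2\log(1+x^2/b^2)\,db\,\frac{\pi\,dx}{2(\cosh\pi x+1)}.$$
The density in $x$ has characteristic function $u/\sinh u$, and
$$\log(1+x^2/b^2)=2\int_0^\infty(1-\cos xu)e^{-bu}\,\frac{du}u.$$
Therefore
$$J=\int_0^\infty\nu(u)e^{-u}\Big(1-\frac u{\sinh u}\Big)du,\qquad\nu(u)=\frac{1-e^{-u}}{2u^2}.\tag{S6}$$
Split this integral as
$$2J=\int_0^\infty\Big(\frac{e^{-u}-e^{-2u}}u-e^{-u}\Big)\frac{du}u+\sum_{j\ge0}\int_0^\infty e^{-(2j+1)u}(1-e^{-u})^2\frac{du}u.$$
Frullani's integral and Wallis's product give
$$2J=-\int_1^2\log b\,db+\sum_{j\ge0}\log\frac{(2j+2)^2}{(2j+1)(2j+3)}=1-2\log2+\log\frac\pi2=\log\frac{\pi e}8.$$
By (S4), $\limsup\mathcal E_r\le(\pi e/8)^{d/2}$.

**The uniform bound for $d=1$.** By Theorem 1 we may assume $k\ge8$. Then $4\eta^2/\pi^2\le1/289$ and $W^2/\{k(k+1)\}\le289/288$. In the last fraction of (S5), $1.03$ times the denominator exceeds the numerator by at least
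$$y^2(0.026-0.062y^2+0.045y^4)\ge0.$$
So $e^{I_k}\le1.03\cdot289/288$. Using $\log(1+x)\le x$ and the variance of $p_1$,
$$J_k\le\frac{k+1}6\sum_{j=0}^{k/2}\frac1{(k+2j)(k+2j+2)}=\frac{k+2}{24k}\le\frac5{96}.$$
Hence $\mathcal E_r\le1.03\,(289/288)\,e^{5/96}<1.09$. ∎

### S5. Lower Bound in Theorem 2

We multiply $M^*$ by a factor that makes the bounds of Section S4 nearly sharp. The main task is to show that the product is still the transform of a nonnegative function.

Fix $0<\epsilon<1$. Put $\kappa=1+\epsilon$ and $\nu^\epsilon=(1-\epsilon)\nu1_{[\epsilon,1/\epsilon]}$. For a constant $U\ge1$ to be chosen, define the entire functions
$$S(\zeta)=\epsilon e^{U(\zeta^2-1)},\qquad A(\zeta)=\int\nu^\epsilon(u)\frac{\sinh\{(\kappa-\zeta)u\}}{\sinh\kappa u}\,du,\qquad\Lambda(\zeta)=A(\zeta)+\epsilon\zeta^2+S(\zeta).$$
The next lemma is a continuous analogue of positivity theorems for coefficients of large powers (De Angelis, 2003).

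**Lemma 3.** *There is $U=U(\epsilon)$ such that, for all large $k$, there is a positive function $\varphi_k$ with $e^{k\Lambda(\zeta)}=\int e^{\zeta y}\varphi_k(y)\,dy$ for all $\zeta\in\mathbb C$.*

*Proof.* For real $x$ and $\tau$,
$$A(x)-\Re A(x+i\tau)=\int\nu^\epsilon(u)\frac{\sinh\{(\kappa-x)u\}}{\sinh\kappa u}(1-\cos\tau u)\,du.$$
This is nonnegative for $x\le\kappa$. For $x\ge\kappa$, its absolute value is at most $c_1e^{x/\epsilon}\min(\tau^2,1)$, where $c_1$ depends only on $\epsilon$. Also
$$S(x)-\Re S(x+i\tau)\ge S(x)(1-e^{-U\tau^2})\ge\tfrac12S(x)\min(\tau^2,1).$$
Since $\kappa>1$, we can fix $U$ so that $c_1e^{x/\epsilon}\le S(x)/4$ for all $x\ge\kappa$. Then, for all real $x$ and $\tau$,
$$\Lambda(x)-\Re\Lambda(x+i\tau)\ge\epsilon\tau^2+\tfrac14S(x)\min(\tau^2,1).\tag{S7}$$
In particular $\Lambda''\ge2\epsilon$ on $\mathbb R$, so $\Lambda'$ maps $\mathbb R$ onto $\mathbb R$.

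For $j=2,3$ and $|\tau|\le1$, direct differentiation gives
$$|\Lambda^{(j)}(x+i\tau)|\le c_2\{e^{|x|/\epsilon}+(1+|x|)^3S(x)\}\le c_3S(x)^{11/10},\tag{S8}$$
with constants depending only on $\epsilon$.

Define
$$\varphi_k(y)=\frac1{2\pi}\int e^{k\Lambda(x+i\tau)-(x+i\tau)y}\,d\tau.$$
This function is real. By (S7) and Cauchy's theorem it does not depend on $x$, so it is $O(e^{-xy})$ for every real $x$. Fourier inversion now gives the stated transform.

It remains to prove positivity. Given $y$, choose $x$ with $k\Lambda'(x)=y$. Put $N=kS(x)$, which is at least $k\epsilon e^{-U}$. Then $\varphi_k(y)$ is a positive multiple of
$$\int\Re\exp\big[k\{\Lambda(x+i\tau)-\Lambda(x)-i\tau\Lambda'(x)\}\big]\,d\tau.$$
By (S8), on $|\tau|\le N^{-2/5}$ the exponent is $-k\Lambda''(x)\tau^2/2+O(N^{-1/10})$, and $k\Lambda''(x)\le c_3N^{11/10}$. For large $N$, the integrand is therefore positive on this interval and at least $1/2$ on $|\tau|\le1/N$. So the interval contributes at least $1/N$.

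By (S7), the rest of the integral has absolute value at most $(\pi/\epsilon)^{1/2}\exp(-N^{1/5}/4)$. Thus $\varphi_k(y)>0$ once $N$ exceeds a constant depending only on $\epsilon$. For large $k$, this holds for all $y$ simultaneously. ∎

**The kernel.** The factors $j=0,1$ of $M^*$ form the transform $M_E$ of the Epanechnikov kernel. Write $M^*=M_EV$ and $\zeta=(z+a)/k$. For $\Re z>-d-4$, Frullani's integral gives
$$V(z)=\prod_{j=2}^{r+1}\frac{d+2j}{z+d+2j}=V(-a)\exp\Big\{k\int_0^\infty(e^{-\zeta u}-1)\nu_k(u)\,du\Big\},$$
where
$$\nu_k(u)=\frac1{ku}\sum_{j=2}^{r+1}e^{-(a+2j)u/k}.$$
As Riemann sums, $\nu_k\to\nu$ uniformly on $[\epsilon,1/\epsilon]$. Hence $\nu_k\ge\nu^\epsilon$ for large $k$. Put
$$G(\zeta)=\Lambda(\zeta)-\int\nu^\epsilon(u)e^{-\zeta u}du=-\int\nu^\epsilon(u)\frac{e^{-\kappa u}\sinh\zeta u}{\sinh\kappa u}\,du+\epsilon\zeta^2+S(\zeta),$$
and let $F(z)=\exp\{kG(\zeta)-kG(a/k)\}$. Then $V(z)F(z)$ is a positive constant times
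$$\exp\Big\{k\int_0^\infty(e^{-\zeta u}-1)(\nu_k-\nu^\epsilon)(u)\,du\Big\}\,e^{k\Lambda(\zeta)}.$$
The first factor is the Laplace transform of an infinitely divisible law. The second is the transform of a positive function, by Lemma 3. Since $V(0)F(0)=1$, there is a positive random variable $\Theta$ with $V(z)F(z)=\mathrm E\Theta^z$ for $\Re z>-d-4$.

Let $H$ be the density of $\Theta Z$, where $Z$ is independent of $\Theta$ and has the Epanechnikov density. Then $H$ is unimodal, and it is bounded because $\mathrm E\Theta^{-d}<\infty$. All its moments are finite, so by monotonicity it is rapidly decreasing. Thus $H$ is a unimodal kernel with $F_H=F$.

**Its efficiency.** The line $\Re z=-a$ corresponds to imaginary $\zeta$, where $\Re G(\zeta)\le G(0)$. Hence
$$\log Q(H)\le d\{G(1+a/k)-G(a/k)\}+2k\{G(0)-G(a/k)\}.$$
As $k\to\infty$, the right side converges to $d\{G(1)-G(0)-G'(0)\}$. Moreover,
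$$G(1)-G(0)-G'(0)\le2\epsilon-\int\nu^\epsilon(u)\frac{e^{-\kappa u}(\sinh u-u)}{\sinh\kappa u}\,du.$$
By monotone convergence and (S6), this bound tends to $-J$ as $\epsilon\downarrow0$. Lemma 2 now gives $\liminf\mathcal E_r^u\ge e^{dJ}=(\pi e/8)^{d/2}$. Since $\mathcal E_r^u\le\mathcal E_r$, the limits in Theorems 2 and 4 follow. ∎

### S6. Proof of Theorem 3

**Part (i).** The listed kernels are scale mixtures of $H^*$. Indeed, for $p>r+1$,
$$e^{-s/2}\propto\int_0^\infty(v-s)_+^{r+1}e^{-v/2}dv,\qquad(1-s)_+^p\propto\int_0^1(v-s)_+^{r+1}(1-v)^{p-r-2}dv.$$

The characteristic function of $\omega$ is $\rho(y)=(We^{-a|y|}-ae^{-W|y|})/k$. We need two inequalities:
$$\tfrac12\{\rho(y+u)+\rho(y-u)\}\ge\rho(y)\rho(u),\tag{S9}$$
$$e^{-ay}\rho(y)\ge(W-ae^{ky})/k.\tag{S10}$$
For (S9) we may assume $y\ge u\ge0$. The difference of the two sides, multiplied by $ke^{ay}$, is
$$W\{\cosh au-\rho(u)\}-ae^{-ky}\{\cosh Wu-\rho(u)\}.$$
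This is nondecreasing in $y$. At $y=u$, the difference is the variance of $\cos\tau u$ under $\omega$, which is nonnegative. In (S10), equality holds for $y\le0$. For $y>0$ the inequality is strict, because it reduces to $a\sinh Wy>W\sinh ay$.

By assumption $F_K(z)=\mathrm E\Theta^z$ for some positive random variable $\Theta$. Thus $|F_K(-a+i\tau)|^2=\int\cos(\tau u)\,\lambda(du)$ for a finite positive measure $\lambda$, and $Q(K)<\infty$. Let $\omega_K$ be the probability density proportional to $|F_K(-a+i\tau)|^2\omega(\tau)$. Integrating (S9) against $\lambda$ gives
$$\int\cos(\tau y)\,\omega_K(\tau)\,d\tau\ge\rho(y).$$
Rescale the series so that $\mathrm E\Gamma^k=1$. By Lemma 2, the Cauchy–Schwarz inequality and (S10),
$$\frac{\mathrm{eff}_0(K)}{\mathrm{eff}(K,\mathcal S)}=\int|\mathrm E\Gamma^{-a+i\tau}|^2\omega_K(\tau)\,d\tau\ge\big[\mathrm E\{\Gamma^{-a}\rho(\log\Gamma)\}\big]^2>\Big(\frac{W-a}k\Big)^2=1.$$
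The last inequality is strict because $\Gamma$ is continuously distributed with $\mathrm E\Gamma^k=1$, so $\Gamma>1$ with positive probability.

**Part (ii).** Here $d=1$ and $K$ is the Epanechnikov kernel. By (2.1), the $g_i$, ordered by $C_i$, change sign at most $r$ times. With $s=t^2$,
$$L(t)=\tfrac34\sum_ig_iC_i^{-3}(C_i^2-s)_+ .$$
This is a twice iterated tail integral of a measure with at most $r$ sign changes. Tail integration does not increase the number of sign changes, so $L$ has at most $2r=k-2$ of them on $\mathbb R$.

Granovsky and Müller (1989) proved that $L^*$ minimizes $T$ among compactly supported equivalent kernels of order $k$ with at most $k-2$ sign changes. Hence $\mathrm{eff}(K,\mathcal S)\le1$. For $r\le3$ this also follows from Theorem 1.

Conversely, $M_{L^*}/M_E=PV$, with $V$ as in Section S5. Partial fractions give
$$P(z)V(z)=A_0+\int_0^1c^z\phi(c)\,dc,\qquad\phi(c)=\sum_{j=2}^{r+1}A_jc^{2j},$$
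where $A_0$ is the limit of $PV$ at infinity and $A_j$ is its residue at $-2j-1$. So
$$L^*=A_0K+\int_0^1K_c\,\phi(c)\,dc.$$
For $r=1$ this is (3.1). The mixing measure, including its atom at $1$, has at most $r$ sign changes.

Divide $(0,1)$ into finitely many intervals of length at most $\delta$, on each of which $\phi$ has constant sign. On each interval, Carathéodory's theorem lets us replace $\phi(c)\,dc$ by finitely many atoms of the same sign, preserving the integrals of $c^{-1/2},1,c^2,\dots,c^k$. Together with the atom at $1$, this gives points $C_i$ and nonzero coefficients $g_i$. They satisfy the moment equations in (2.1), they have at most $r$ sign changes, and they give $\mu_k(L)=\mu_k(L^*)$. The moment equations force $B\ge r+1$.

As in Sidorenko and Riedel (1993), choose a polynomial $\Pi$ of degree at most $r$ with the sign of $g_i$ at $C_i^2$, and set $w_i=g_i/\Pi(C_i^2)>0$. By the uniqueness in (2.1), this bandwidth series has coefficients $g_i$.

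Finally, $c\mapsto K_c$ is continuous in $L^2$, and $\|K_c\|_2=c^{-1/2}\|K\|_2$. The intervals inside $(0,c_*)$ therefore contribute at most $2\|K\|_2\int_0^{c_*}c^{-1/2}|\phi(c)|\,dc$ to $\|L-L^*\|_2$. The contribution of the other intervals vanishes as $\delta\to0$. Letting $c_*\to0$ shows that $L\to L^*$ in $L^2$, so the efficiency tends to one. ∎
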